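# Policies that beat almost all others need little memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partially-observable Markov decision process (POMDP) with horizon $H$ can have doubly exponentially many history-dependent policies, almost all of which need exponentially many memory states. We ask how much memory is needed to perform as well as the median policy, or as well as all but a fraction $2^{-k}$ of the policies. We show that a deterministic finite-state controller with $O(H^4(k+H\log H))$ states always suffices. There is no additive or multiplicative loss in performance. The bound does not depend on the rewards or on the numbers of states, actions and observations. Measured in bits, the memory is $\Theta(\log H+\log k)$ in the worst case. Consequently, the PSPACE-complete history-dependent policy existence problem becomes NP-complete under the promise that either no policy or at least a fraction $2^{-k}$ of the policies succeeds, with $k$ in unary. A controller outperformed by less than this fraction can be computed in polynomial time if and only if P = NP.

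## 1 Introduction

Suppose that a robot with unreliable sensors must deliver a parcel. Its behavior is specified by a table with one command for each sequence of sensor readings. We are told that the task is forgiving: half of all tables achieve the required expected pay-off. Can we build a robot that achieves it? A random table is far too large to store. Tossing a coin at each step gives the *average* pay-off of the tables, which may be far below the *median*. Must one of the successful tables fit into a small memory? What if only one table in $2^{100}$ is successful?

The robot's environment is a POMDP, and the tables are its history-dependent policies. Mundhenk, Goldsmith and Lusena [10] studied the maximum, average and median of the performances of the policies of a given type. They classified the average and median problems for stationary and time-dependent policies. Their statistics also suggest a comparison *between* types: how does the best policy with little memory rank among the policies with unlimited memory?

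For the average, the answer is immediate. The average history-dependent performance equals the average performance of the fixed action sequences, so one such sequence is at least as good. The median behaves differently: almost all history-dependent policies may outperform every time-dependent policy (Theorem 4.1). We show that a little more memory reverses this.

- Every POMDP has a controller with $O(H^4(k+H\log H))$ states that is outperformed by less than a fraction $2^{-k}$ of all history-dependent policies.
- In the worst case $\Omega(k/\log k+H/\log^2H)$ states are needed.
- Policy existence with solution density at least $2^{-k}$ is NP-complete. For compressed POMDPs it is $\mathrm{NP}^{\mathrm{PP}}$-complete.

Thus $\log_2\log_2(1/\varepsilon)+O(\log H)$ bits of memory are enough to reach the top fraction $\varepsilon$ in any POMDP.

Papadimitriou and Tsitsiklis [13] proved PSPACE-completeness of the unrestricted existence problem. Later positive results restrict the process. Golowich, Moitra and Rohatgi [5] obtain nearly optimal policies of quasipolynomial size under an observability condition, which Dobson, Jog and Shiu [3] weaken to decodability. Bovy et al. [2] obtain NP upper bounds for subclasses whose optimal policies are small. Our theorem applies to every process, and its guarantee concerns rank rather than distance from the optimum. We know of no earlier polynomial bound on controller size for this criterion, even at the median. The criterion itself is familiar from ordinal optimization [6] and domination analysis [1].

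The closest techniques come from derandomization. With two actions and only one step at which the action matters, performance is a linear function on a Boolean cube. Rabani and Shpilka [14] construct small sets that meet every large halfspace of the cube. Our use of blocks and parities is related to their use of buckets and limited independence. Our separation of large and small biases follows the $\ell_1+\ell_2$ decomposition of Montgomery-Smith [9]. With many steps, performance is no longer linear in the table, and keeping a separate parity for each step would take $2^H$ states. Lemma 3.5 removes this obstacle. Another route to short descriptions is Nisan's generator [12]. It produces circuits rather than small controllers, however, and evaluating a policy given by a circuit is PP-hard [11].

Section 2 contains the definitions. We prove the upper bound in Section 3 and the lower bounds in Section 4. Sections 5 and 6 give the complexity results.

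## 2 Definitions and Preliminaries

### 2.1 Policies and performances

As in [10], a POMDP $M$ has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations. It specifies an initial state, transition probabilities, an observation for each state, and a reward for each state and action. The horizon $H$ is the number of actions taken.

A *policy* is history-dependent unless stated otherwise. It is a function $\pi:\bigcup_{t=1}^H\mathcal O^t\to\mathcal A$. Its *performance* $\mathrm{perf}(\pi)$ is its expected total reward, and it *outperforms* the policies of strictly smaller performance. We write $\Pi$ for the set of all policies and $\Pr$ for the uniform distribution on $\Pi$.

A *branch* of length $t\in\{0,\dots,H\}$ is a string $b=o_1a_1\cdots o_ta_t$ of alternating observations and actions. A *history* of length $t\in\{1,\dots,H\}$ is a string $h=bo$, where $b$ is a branch of length $t-1$. A policy *uses* $b$ if $\pi(o_1\cdots o_i)=a_i$ for all $i\le |b|$. We denote this event by $[b]$. Grouping trajectories by their observations and actions gives

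$$\mathrm{perf}(\pi)=\sum_{|b|=H,\ \pi\in[b]}R(b), \tag{1}$$

where $R$ depends only on $M$ and $H$. Section 3 uses only (1), and is valid for every real function $R$.

### 2.2 Controllers and simple policies

A *controller* consists of a finite set $Q$ of states, an initial state, and a function $Q\times\mathcal O\to\mathcal A\times Q$. It computes a policy by reading the observations one at a time. It has no external clock and no randomness.

Encode the observations by distinct bit strings of equal length, and order each $\mathcal O^t$ lexicographically. A *parity* on $\mathcal O^t$ is a function $\chi(w)=\pm(-1)^{\langle y,w\rangle}$, where $y$ is a bit string. An interval of $\mathcal O^t$ is a *constant piece* of $\pi$ if $\pi$ is constant on it. It is a *parity piece* if on this interval $\pi(w)$ is a function of one parity $\chi(w)$.

A policy is *$n$-simple* if $\mathcal O^1,\dots,\mathcal O^H$ can be partitioned into at most $n$ pieces in total, with parity pieces occurring at only one length.

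**Lemma 2.1** *Every $n$-simple policy is computed by a controller with at most $3nH$ states.*

**Proof** Let $j$ be the length at which parity pieces are allowed. The length $H$ extensions of the strings in a piece form an interval of $\mathcal O^H$. The common refinement of these intervals has at most $n$ cells. Call a string *undecided* if its extensions meet more than one cell. There are at most $n-1$ undecided strings of each length, because each contains a different cell boundary among its extensions.

After reading $w$, the controller stores $|w|$. If $w$ is undecided, it also stores $w$. Otherwise it stores the cell and one bit. The cell determines a piece at every length, and hence the vector $y$ of the parity at length $j$, if there is one. The bit is the inner product modulo 2 of $y$ with the observations read so far, up to length $j$.

In either case the stored data and the next observation determine the action and the new data. There are at most $3n$ states for each length $0,\dots,H-1$. ∎

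### 2.3 Randomized policies and budgets

We write $\mathbb E_a$ for the uniform average over $\mathcal A$. A *density* is a function $\rho:\mathcal A\to[0,\infty)$ with $\mathbb E_a\rho(a)=1$. Put $\psi(x)=(\sqrt x-1)^2$ and

$$d_1(\rho)=\mathbb E_a|\rho(a)-1|,\qquad d_2(\rho)=\mathbb E_a\psi(\rho(a)).$$

A *randomized policy* $\nu$ assigns a density $\rho_h$ to every history. It defines weights

$$\nu(\emptyset)=1,\qquad \nu(bo)=\nu(b),\qquad \nu(ha)=\nu(h)\rho_h(a)/|\mathcal A|,$$

and has performance $\sum_{|b|=H}\nu(b)R(b)$. A branch is *possible* if its weight is positive.

Let $c$ be a nonnegative function on histories. We say that $\nu$ has *budget $B$ for $c$* if every possible branch $b$ satisfies

$$\sum_{h\text{ extends }b}\frac{\nu(h)}{\nu(b)}\,c(h)\le B. \tag{2}$$

This sum runs over all future observations, without weighting them by their probabilities in $M$.

We will use the following *greedy splitting*. A sequence of nonnegative numbers with sum $e$ splits into at most $e/\theta$ single elements and at most $e/\theta+1$ intervals of sum at most $\theta$. To obtain it, extend an interval while its sum stays at most $\theta$, make the next element single, and repeat.

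## 3 Small controllers

All constants in this section are absolute, and $k\ge1$.

**Theorem 3.1** *For every POMDP and horizon $H$, some controller with $O(H^4(k+H\log H))$ states is outperformed by less than a fraction $2^{-k}$ of all policies.*

We derive this from a statement about arbitrary sets of policies.

**Theorem 3.2** *Every $G\subseteq\Pi$ with $\Pr[G]\ge2^{-k}$ has a nonempty subset $G'$ with the following property. For every function $R$, some $O(H^3(k+H\log H))$-simple policy has performance at least the average performance over $G'$.*

The proof has three steps. First we replace $G$ by a randomized policy whose total deviation from uniform is small after every possible branch. Then we move all its small biases to one time step. Finally we remove the randomness, using parities only at that step.

### 3.1 From a dense set to a randomized policy

Set $L=2k+2H\ln(2H)$. The inequality $\ln x\le x-1$ at $x=(L+2)/(2H)$ gives $H\ln(L+2)\le H\ln(2H)+L/2$. Therefore

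$$e^{-L}(L+2)^H\le e^{-k}<2^{-k}. \tag{3}$$

**Lemma 3.3** *There is a nonempty $G'\subseteq G$ such that, for every branch $b$, the probability $\Pr[G'\mid[b]]$ is either $0$ or at least $e^{-L}$.*

**Proof** Start with $G$. While some branch violates the condition, choose a shortest such branch and *delete* it, by removing all policies that use it. No branch is deleted twice. Let $F$ be the final set of deleted branches. The total measure removed is at most $e^{-L}\sum_{b\in F}\Pr[b]$. By (3), it suffices to show $\sum_{b\in F}\Pr[b]\le(L+2)^H$.

For a branch $b$, draw $\pi$ uniformly from $[b]$ and count the members of $F$ that have prefix $b$ and are used by $\pi$. Let $W(b)$ be the expected count, and $z(b)$ the probability that the count is positive. Define $W(bo)$ and $z(bo)$ in the same way, counting only members with prefix $bo$. Then $W(bo)=\mathbb E_aW(boa)$ and $z(bo)=\mathbb E_az(boa)$. Given $[b]$, the counts for different $o$ are independent.

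**Claim 1** *For $|b|<H$, the sum $s(b)=\sum_oz(bo)$ is at most $L+1$.*

If no proper extension of $b$ is deleted, the sum is zero. Otherwise consider the moment just before the last such deletion. Let $z'$ be defined like $z$ from the deletions made up to then. Some remaining policy uses $b$, and $b$ is shorter than the branch about to be deleted. Hence the remaining set has conditional probability at least $e^{-L}$ given $[b]$. Its policies avoid all earlier deleted branches, so

$$\prod_o(1-z'(bo))\ge e^{-L}.$$

Thus $\sum_oz'(bo)\le L$. The last deletion increases just one term, by at most 1. □

**Claim 2** $W(b)\le(L+2)^{H-|b|}z(b)$.

We use downward induction on $|b|$. At length $H$ we have $W(b)=z(b)$. For shorter $b$, put $D=(L+2)^{H-|b|-1}$. If $b\in F$, then $z(b)=1$ and $W(b)\le1+Ds(b)\le D(L+2)$. If $b\notin F$, then $W(b)\le Ds(b)$, while

$$z(b)=1-\prod_o(1-z(bo))\ge1-e^{-s(b)}\ge\frac{s(b)}{1+s(b)}\ge\frac{s(b)}{L+2}.\qquad\square$$

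Claim 2 for the empty branch is the required bound. ∎

We now apply Kuhn's conversion of mixtures into randomized policies [7]. Draw $\pi$ uniformly from $G'$. If some member of $G'$ uses $b$, let $\rho_{bo}$ be the density of the action taken after $bo$, conditional on $[b]$. Otherwise put $\rho_{bo}=1$. For the resulting randomized policy $\nu$, the weight $\nu(b)$ is the fraction of $G'$ that uses $b$. So $\mathrm{perf}(\nu)$ is the average performance over $G'$.

**Lemma 3.4** *The policy $\nu$ has budget $L$ for $c(h)=d_2(\rho_h)$.*

**Proof** Fix a possible $b$, and draw $\pi$ uniformly from $G'\cap[b]$. By Lemma 3.3, its entropy is at most $L$ below that of the uniform distribution on $[b]$. Expose the entries $\pi(w)$ not fixed by $b$ in order of length. By the chain rule, the nonnegative deficits

$$\ln|\mathcal A|-\mathrm{Ent}\big(\pi(w)\mid\text{earlier entries}\big)$$

sum to at most $L$.

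Keep only the strings $w$ that properly extend the observation string of $b$, and condition only on the entries at proper prefixes of $w$. This cannot increase the sum. Those entries determine a history $h$ extending $b$. It occurs with probability $\nu(h)/\nu(b)$, and given $h$ the entry $\pi(w)$ has density $\rho_h$. Hence

$$\sum_{h\text{ extends }b}\frac{\nu(h)}{\nu(b)}\,\mathbb E_a[\rho_h(a)\ln\rho_h(a)]\le L.$$

Finally, $x\ln x\ge2x-2\sqrt x$ implies $\mathbb E_a[\rho\ln\rho]\ge d_2(\rho)$. ∎

### 3.2 Moving the small biases to one step

A bound on $d_2$ permits a great many tiny biases whose total $d_1$ is enormous. These are the biases for which we need parities. The next lemma collects them at a single time.

**Lemma 3.5** *There are a length $j$ and a randomized policy $\nu'$, with densities $\rho'_h$, such that $\mathrm{perf}(\nu')\ge\mathrm{perf}(\nu)$ and $\nu'$ has budget $O(H^2L)$ for*

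$$c(h)=\begin{cases}d_2(\rho'_h)&\text{if }|h|=j,\\ d_1(\rho'_h)&\text{otherwise.}\end{cases}$$

**Proof** Put $\delta=1/(8H)$.

**Claim 3** *Every density $\rho$ factors as $\rho=\sigma\tau$, where $\sigma$ is a density, $e^{-2\delta}\le\tau\le e^{2\delta}$, and*

$$d_1(\sigma)\le288H\,d_2(\rho),\qquad \mathbb E_a(\tau-1)^2\le144\,d_2(\rho).$$

Write $d=d_2(\rho)$. Let $s(a)$ be the point of $[e^{-\delta},e^\delta]$ nearest to $\rho(a)$. Put $Z=\mathbb E_a[\rho/s]$, which lies in the same interval, and set $\sigma=\rho/(sZ)$ and $\tau=sZ$.

Wherever $\rho\ne s$, we have $\sqrt{\psi(\rho)}\ge\delta/4$. At such an action,

$$|\rho/s-1|\le2|\rho-1|\le2\big(\psi(\rho)+2\sqrt{\psi(\rho)}\big)\le18\psi(\rho)/\delta.$$

It follows that $|Z-1|\le\mathbb E_a|\rho/s-1|\le18d/\delta$. Since $\mathbb E_a|\sigma-\rho/s|=|Z-1|$, we get $d_1(\sigma)\le36d/\delta=288Hd$.

We also have $|Z-1|\le2\delta$, and so $(Z-1)^2\le36d$. Moreover $|s-1|\le3\sqrt{\psi(\rho)}$ and $Z\le2$. The identity $\tau-1=Z(s-1)+(Z-1)$ now gives $\mathbb E_a(\tau-1)^2\le72d+72d$. □

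Factor each $\rho_h$ as $\sigma_h\tau_h$. For a history $h$ of length $t$, let $h_1a_1,\dots,h_{t-1}a_{t-1}$ be its nonempty branch prefixes. Define

$$\gamma_h(a)=H\,(\tau_h(a)-1)\prod_{i<t}\tau_{h_i}(a_i).$$

Then $|\gamma_h|\le2\delta He^{2\delta H}<1/2$. Also $\mathbb E_a[\sigma_h\gamma_h]=0$, because $\sigma_h$ and $\sigma_h\tau_h$ are both densities. Thus $\sigma_h(1+\gamma_h)$ is a density.

For $j=1,\dots,H$, let $\nu^j$ use $\sigma_h(1+\gamma_h)$ at histories of length $j$, and $\sigma_h$ elsewhere. Along any branch of length $H$, telescoping gives

$$\prod_{i=1}^H\tau_{h_i}(a_i)=\frac1H\sum_{j=1}^H\big(1+\gamma_{h_j}(a_j)\big).$$

Therefore $\nu(b)=\frac1H\sum_j\nu^j(b)$ for every such branch. Some $\nu'=\nu^j$ consequently has performance at least $\mathrm{perf}(\nu)$.

It remains to bound its budget. The policies $\nu'$ and $\nu$ have the same possible branches. If $h$ extends a possible $b$, then

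$$\frac{\nu'(h)}{\nu'(b)}\le\frac32e^{1/4}\frac{\nu(h)}{\nu(b)}\le2\frac{\nu(h)}{\nu(b)}.$$

For $|h|\ne j$, Claim 3 gives $c(h)=O(H)\,d_2(\rho_h)$. For $|h|=j$, write

$$\sqrt{\sigma(1+\gamma)}-1=\sqrt{1+\gamma}\,(\sqrt\sigma-1)+(\sqrt{1+\gamma}-1).$$

This shows $\psi(\sigma(1+\gamma))\le3|\sigma-1|+2\gamma^2$. By Claim 3 and the definition of $\gamma_h$, we get $c(h)=O(H^2)\,d_2(\rho_h)$. Lemma 3.4 completes the proof. ∎

### 3.3 Removing the randomness

Let $J$ be an interval of $\mathcal O^t$, with a density $\rho_w$ for each $w\in J$. An action $a$ is *allowed* at $w$ if $\rho_w(a)>0$. An *assignment* $\alpha$ chooses an allowed action at every $w\in J$. Its pieces are of *type 1* if they are all constant, and of *type 2* if parity pieces are also permitted. For real numbers $U_w(a)$, write

$$U(\alpha)=\sum_{w\in J}U_w(\alpha(w)),\qquad \overline U=\sum_{w\in J}\mathbb E_a[\rho_w(a)U_w(a)].$$

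**Lemma 3.6** *Let $i\in\{1,2\}$ and suppose $\sum_{w\in J}d_i(\rho_w)\le1/144$. For every $U$, some assignment with at most three pieces of type $i$ satisfies $U(\alpha)\ge\overline U$.*

**Proof** If $a$ is forbidden somewhere, then both $\sum_w|\rho_w(a)-1|$ and $\sum_w\psi(\rho_w(a))$ are at least 1. So some action is allowed throughout $J$. Among these actions, let $a_0$ maximize $\sum_wU_w(a_0)$. Subtracting $U_w(a_0)$ from $U_w$, we may assume $U_w(a_0)=0$ for all $w$.

Let $\Gamma\ge0$ be the largest value $U(\alpha)$ of an assignment with at most three pieces of type $i$. Fix an action $a$, and abbreviate

$$p_w=\rho_w(a),\qquad g_w=U_w(a),\qquad g(I)=\sum_{w\in I}g_w,\qquad T(a)=\sum_{w\in J}p_wg_w.$$

If $a$ is allowed throughout an interval $I$, then $g(I)\le\Gamma$, since we may use $a_0$ outside $I$. If $a$ is allowed throughout $J$, then $g(J)\le0$ by the choice of $a_0$. We must show $\mathbb E_aT(a)\le\Gamma$.

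*Type 1.* We have

$$T(a)=\int_0^\infty g(\{w:p_w>y\})\,dy.$$

For $y<1$, let $n(y)$ count the $w$ with $p_w\le y$. For $y\ge1$, let it count those with $p_w>y$. If $n(y)=0$, the set in the integrand is $J$ or empty, and the integrand is nonpositive. Otherwise that set is a union of at most $2n(y)$ disjoint intervals on which $a$ is allowed. Hence

$$T(a)\le2\Gamma\int_0^\infty n(y)\,dy=2\Gamma\sum_w|p_w-1|.$$

Averaging over $a$ gives $\mathbb E_aT(a)\le\Gamma/72$.

*Type 2.* Consider an interval $I$ with $e_I=\sum_{w\in I}\psi(p_w)\le1/9$. On $I$ we have $2/3\le\sqrt{p_w}\le4/3$. Thus $a$ is allowed throughout $I$, and

$$\eta:=\Big(\sum_{w\in I}(p_w-1)^2\Big)^{1/2}\le3\sqrt{e_I}\le1.$$

Put $N=(\sum_{w\in I}g_w^2)^{1/2}$. The average of $(\sum_{w\in I}\chi(w)g_w)^2$ over all parities is $N^2$. So some parity satisfies $\sum_{w\in I}\chi(w)g_w\ge N$. Use $a$ where $w\in I$ and $\chi(w)=1$, and use $a_0$ elsewhere. This assignment shows $(g(I)+N)/2\le\Gamma$. By Cauchy–Schwarz,

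$$\sum_{w\in I}p_wg_w\le g(I)+\eta N\le(1-\eta)g(I)+2\eta\Gamma. \tag{4}$$

Let $e(a)=\sum_{w\in J}\psi(p_w)$. If $e(a)\le1/9$, apply (4) to $I=J$. Since $g(J)\le0$, we obtain $T(a)\le6\sqrt{e(a)}\,\Gamma$.

If $e(a)>1/9$, use greedy splitting with $\theta=1/9$. There are at most $18e(a)$ intervals, and by (4) each contributes at most $2\Gamma$. There are at most $9e(a)$ single elements, and each contributes at most $p_w\Gamma\le(2+2\psi(p_w))\Gamma$. Thus $T(a)\le56e(a)\Gamma$.

Since $\mathbb E_ae(a)\le1/144$, Jensen's inequality gives

$$\mathbb E_aT(a)\le\Big(\frac6{12}+\frac{56}{144}\Big)\Gamma\le\Gamma.\qquad∎$$

To repeat this step over time, we must also control the budget that remains after the chosen actions. For this we use the cycle lemma argument of Dvoretzky and Motzkin [4].

**Lemma 3.7** *Let $i\in\{1,2\}$ and $c=\sum_{w\in J}d_i(\rho_w)$. Let $V_w(a)$ be real and $0\le C_w(a)\le B$. Some assignment with $O(1+c)$ pieces of type $i$ satisfies*

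$$V(\alpha)\ge\overline V,\qquad C(\alpha)\le\overline C+B.$$

**Proof** Split $J$ greedily with $\theta=1/144$. For any $U$, apply Lemma 3.6 to the intervals and take a best allowed action at each single element. This gives an assignment with at most $n=576c+3$ pieces and $U(\alpha)\ge\overline U$.

In particular this holds for every linear combination $U$ of $V$ and $C$. So $(\overline V,\overline C)$ lies in the convex hull of the points $(V(\alpha),C(\alpha))$ of the assignments with at most $n$ pieces of type $i$. Increase its first coordinate until the boundary of this polygon is reached. We obtain two such assignments $\alpha_0,\alpha_1$ and a number $p\in[0,1]$ with

$$V(\alpha_0)+pX\ge\overline V,\qquad C(\alpha_0)+pY=\overline C,$$

where $X=V(\alpha_1)-V(\alpha_0)$ and $Y=C(\alpha_1)-C(\alpha_0)$. Exchanging the two assignments if necessary, we may assume $X\ge0$.

If $Y\le0$, take $\alpha_1$. If $Y>0$ and $pX=0$, take $\alpha_0$. In the remaining case, let $x_w$ and $y_w$ be the contributions of $w$ to $X$ and $Y$. The numbers $x_w/X-y_w/Y$ sum to zero. Read $J$ cyclically, starting just after a minimum of their partial sums. Every initial segment $I$ in this order satisfies

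$$\frac1Y\sum_{w\in I}y_w\le\frac1X\sum_{w\in I}x_w.$$

Take the shortest initial segment with $\sum_{w\in I}x_w\ge pX$. Without its last element, its $y$-sum is less than $pY$. With that element, its $y$-sum is at most $pY+B$. Use $\alpha_1$ on $I$ and $\alpha_0$ elsewhere. This assignment satisfies both inequalities and has at most $2n+1$ pieces. ∎

**Proof of Theorem 3.2** The set $G'$ of Lemma 3.3 does not depend on $R$. Given $R$, take $\nu'$, $j$ and $c$ from Lemma 3.5, with budget $B=O(H^2L)$. For a possible branch $b$, let $C(b)\in[0,B]$ be the left side of (2) for $\nu'$. Let

$$V(b)=\sum_{b'}\frac{\nu'(b')}{\nu'(b)}R(b'),$$

where $b'$ ranges over the length $H$ branches with prefix $b$. Set $V=C=0$ on impossible branches. For possible $b$ with $|b|<H$,

$$V(b)=\sum_o\mathbb E_a[\rho'_{bo}(a)V(boa)],$$

$$C(b)=\sum_o\Big(c(bo)+\mathbb E_a[\rho'_{bo}(a)C(boa)]\Big).$$

We define $\pi$ one length at a time, so that it uses only possible branches. Let $V_t$ and $C_t$ be the sums of $V$ and $C$ over the length $t$ branches it uses. Initially $V_0=\mathrm{perf}(\nu')$ and $C_0\le B$.

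Suppose $\pi$ is defined below length $t$. Each $w\in\mathcal O^t$ then determines a history $h_w$. Put $c_t=\sum_wc(h_w)$. Apply Lemma 3.7 to $J=\mathcal O^t$, the densities $\rho'_{h_w}$, and the numbers $V(h_wa)$ and $C(h_wa)$. Use type 2 if $t=j$ and type 1 otherwise. This defines $\pi$ on $\mathcal O^t$ with $O(1+c_t)$ pieces, and the recurrences give

$$V_t\ge V_{t-1},\qquad C_t\le C_{t-1}-c_t+B.$$

Thus $\mathrm{perf}(\pi)=V_H\ge\mathrm{perf}(\nu')\ge\mathrm{perf}(\nu)$, which is the average over $G'$. Also $\sum_tc_t\le(H+1)B$. The total number of pieces is $O(H+HB)=O(H^3L)$. ∎

**Proof of Theorem 3.1** Take a best policy among the $n$-simple ones, with $n$ as in Theorem 3.2. Let $G$ be the set of policies that outperform it. If $\Pr[G]\ge2^{-k}$, Theorem 3.2 gives a strictly better $n$-simple policy, a contradiction. Lemma 2.1 supplies the controller. ∎

Since $G'$ does not depend on $R$, we also get a statement about all environments at once.

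**Corollary 3.8** *If $\Pr[G]\ge2^{-k}$, there are a distribution on $G$ and a distribution on controllers with $O(H^4(k+H\log H))$ states that induce the same distribution of trajectories in every POMDP with actions $\mathcal A$ and observations $\mathcal O$.*

**Proof** Represent a policy by the 0/1 vector of the length $H$ branches it uses. The average vector of $G'$ lies in the convex hull of the vectors of the simple policies in Theorem 3.2. Otherwise a separating function $R$ would contradict that theorem. Trajectory probabilities are linear in these vectors. ∎

The uniform distribution on policies can also be replaced by a better informed one. A *randomized controller* has a transition function $Q\times\mathcal O\times\Omega\to\mathcal A\times Q$, with a finite set $\Omega$ of seeds. Drawing an independent uniform seed for every observation string turns it into a random deterministic policy.

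**Corollary 3.9** *For every POMDP and every randomized controller with $r$ states, some deterministic controller with $O(rH^4(k+H\log H))$ states is outperformed by this random policy with probability less than $2^{-k}$.*

**Proof** As a function of the table of seeds, performance has the form (1) with $\Omega$ in place of $\mathcal A$. Theorem 3.1, whose bound does not depend on the number of actions, gives a controller that outputs seeds. Compose it with the given controller. ∎

## 4 Lower bounds

We first show that a clock alone is not enough to reach the median.

**Theorem 4.1** *For every $\varepsilon>0$, there is a POMDP with horizon 3 in which at least a fraction $1-\varepsilon$ of the history-dependent policies outperform every time-dependent policy.*

**Proof** Let $n$ be a large power of two, and use $n$ actions. The first transition chooses $i\in\{1,\dots,n^2\}$ uniformly. The second observation reveals $i$, and the third observation is constant. Only the third action earns a reward. Action 1 earns $-n^2$ if $i=1$ and earns 1 otherwise. All other actions earn 0.

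A time-dependent policy takes the same third action for every $i$, so its performance is at most 0. A history-dependent policy has positive performance if it avoids action 1 for $i=1$ and takes it for some other $i$. The fraction of such policies is

$$(1-1/n)\big(1-(1-1/n)^{n^2-1}\big),$$

which tends to 1. ∎

Let $m(H,k)$ be the least number of controller states for which the conclusion of Theorem 3.1 holds in all POMDPs.

**Theorem 4.2** *For $H\ge3$ and $k\ge2$, we have $m(H,k)=\Omega(k/\log k+H/\log^2H)$.*

**Proof** In both constructions, the horizon can be increased by adding an absorbing state with reward 0.

Let $n$ be the largest power of two with $n\log_2n\le k$, and use actions $1,\dots,n$. Choose $i\in\{1,\dots,n\}$ uniformly, reveal it, and then hide it, as above. The third action earns 1 if it equals $i$, and 0 otherwise. A fraction $n^{-n}\ge2^{-k}$ of the policies has performance 1. A controller with fewer than $n$ states confuses two values of $i$, so all these policies outperform it. Hence $m(H,k)\ge n=\Omega(k/\log k)$.

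For the other term, use one observation and actions 0 and 1. The first transition secretly chooses a uniform word $z\in\{0,1\}^\ell$. The following actions form $(\ell+1)2^\ell$ blocks of length $\ell$. A final step earns $-1$ if no block equals $z$, and 0 otherwise. The horizon is $\ell(\ell+1)2^\ell+2$.

A random policy omits some word with probability at most $2^\ell e^{-(\ell+1)}<1/2$. So more than half of the policies have performance 0. The block produced by a controller is determined by its state at the start of the block. With fewer than $2^\ell$ states, it omits a word and has negative performance. Taking $\ell$ as large as the horizon permits gives $2^\ell=\Omega(H/\log^2H)$. ∎

Together, Theorems 3.1 and 4.2 determine the order of the memory in bits.

**Corollary 4.3** *As $H+k\to\infty$ with $H\ge3$ and $k\ge2$, we have $\log_2m(H,k)=\Theta(\log H+\log k)$. If $H=k^{o(1)}$, then $\log_2m(H,k)=(1+o(1))\log_2k$.*

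## 5 Policy existence problems with many solutions

An instance of the *dense policy existence problem* consists of a POMDP, given by tables of rational numbers, and of $H$ and $k$ in unary. It is a yes-instance if at least a fraction $2^{-k}$ of the policies have positive performance. It is a no-instance if no policy has positive performance. We say that this promise problem is in a class if some language in the class contains all yes-instances and no no-instances.

**Theorem 5.1** *The dense policy existence problem is* NP*-complete.*

**Proof** Guess a controller of the size given by Theorem 3.1. Compute its performance exactly by following its product with $M$ for $H$ steps, and accept if the performance is positive. This takes polynomial time. On a yes-instance, the controller of Theorem 3.1 has positive performance, since otherwise a fraction $2^{-k}$ of the policies would outperform it. On a no-instance, every guess is rejected.

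For hardness we use the standard random-clause reduction from 3SAT [10, 13]. Take a formula with $n$ variables and $q$ clauses, repeating clauses so that $q$ is a power of two. The process has one observation and two actions. Its first transition chooses a clause uniformly, and the next $n$ actions assign the variables. A final step earns 1 if the chosen clause is satisfied, and $-q$ otherwise. Performance is positive exactly for satisfying assignments. With $H=n+2$ there are $2^H$ policies, so $k=H$ satisfies the promise. ∎

For $k=1$, this says that whenever the median history-dependent performance is positive, policy existence has a certificate that can be checked in polynomial time.

Theorem 5.3 of [10] equates P = NP with efficiently reaching the average stationary performance. The following is a counterpart for ranks among history-dependent policies.

**Theorem 5.2** *The following statements are equivalent.*

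1. *Given a POMDP and unary $H$ and $k$, one can compute in polynomial time a controller that is outperformed by less than a fraction $2^{-k}$ of all history-dependent policies.*
2. P = NP.

**Proof** The controllers of the size in Theorem 3.1 have descriptions of polynomial length. Their performances are computable in polynomial time and have a common denominator of polynomial length. If P = NP, binary search on the performance followed by prefix search finds a best one.

Conversely, run the algorithm of statement 1 on the instances in the proof of Theorem 5.1. There are exactly $2^k$ policies, so the returned controller is optimal. Evaluating it decides satisfiability. ∎

## 6 Compressed representations of POMDPs

In a *small* representation [10], states, actions and observations are bit strings. Circuits output the observations, and output the rewards and transition probabilities in binary. We keep $H$ and $k$ in unary. There may now be exponentially many actions and observations, but the number of pieces in Theorem 3.2 is unaffected.

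**Theorem 6.1** *The dense policy existence problem for small POMDPs is $\mathrm{NP}^{\mathrm{PP}}$-complete.*

**Proof** On a yes-instance, Theorem 3.2 gives a simple policy with positive performance and polynomially many pieces. A piece is described by its endpoints, at most two actions and a parity. We can therefore guess the policy and compute its actions in polynomial time. After multiplication by a common power of two, its performance is a sum of polynomial-time computable integers, indexed by state sequences of polynomial length. Positivity of such a sum is a PP question.

For hardness we reduce from E-MAJSAT, which is $\mathrm{NP}^{\mathrm{PP}}$-complete [8]. It asks whether some $x$ makes a formula $\phi(x,y)$ true for more than half of all $y$. Use one observation and two actions. The state first records $x$ from the actions and then records uniformly random bits $y$. The last step earns 1 if $\phi(x,y)$ holds, and $-1$ otherwise. A policy with positive performance exists exactly on the positive instances of E-MAJSAT. Again $k=H$ satisfies the promise. ∎

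## 7 Conclusion

Any performance reached by a fraction $2^{-k}$ of the history-dependent policies is also reached by a controller of size polynomial in $H$ and linear in $k$. In particular, a performance level that requires a number of memory states exponential in $H$ is reached by only a doubly exponentially small fraction of the policies.

Our bounds determine the number of memory bits up to a constant factor, but they leave open the exponent of $H$ in the number of states. The second lower bound of Theorem 4.2 disappears if the controller is given a clock. We do not know whether, with a clock, a number of states depending only on $k$ always suffices.

## References

[1] N. Alon, G. Gutin, and M. Krivelevich. Algorithms with large domination ratio. *Journal of Algorithms*, 50:118–131, 2004.

[2] E.M. Bovy, C. Probine, M. Suilen, U. Topcu, and N. Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.

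[3] O. Dobson, V. Jog, and C.H.M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

[4] A. Dvoretzky and T. Motzkin. A problem of arrangements. *Duke Mathematical Journal*, 14:305–313, 1947.

[5] N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[6] Y.C. Ho, R.S. Sreenivas, and P. Vakili. Ordinal optimization of DEDS. *Discrete Event Dynamic Systems*, 2:61–88, 1992.

[7] H.W. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, pages 193–216. Princeton University Press, 1953.

[8] M.L. Littman, J. Goldsmith, and M. Mundhenk. The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research*, 9:1–36, 1998.

[9] S.J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109:517–522, 1990.

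[10] M. Mundhenk, J. Goldsmith, and C. Lusena. Good policies for partially-observable Markov decision processes are hard to find. Manuscript, March 1997.

[11] M. Mundhenk, J. Goldsmith, C. Lusena, and E. Allender. Complexity of finite-horizon Markov decision process problems. *Journal of the ACM*, 47(4):681–720, 2000.

[12] N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12:449–461, 1992.

[13] C.H. Papadimitriou and J.N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[14] Y. Rabani and A. Shpilka. Explicit construction of a small ε-net for linear threshold functions. *SIAM Journal on Computing*, 39(8):3501–3520, 2010. Corrigendum, 2022.
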